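# On Lifted Cover Inequalities: Dummy Variables Make Sequential Lifting Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential lifting of cover inequalities is the classical way to generate facets of the 0-1 knapsack polytope, but it misses some of them. Letchford and Souli reached some of the missing facets by adding dummy variables and then setting them to 0. We show that this idea gives a complete description, provided that down-lifting is allowed and one dummy variable is set to 1. Specifically, (i) one can add dummy variables to any knapsack constraint, in polynomial time, so that every facet other than the non-negativity constraints arises by lifting one and the same cover inequality in some order, (ii) for fixed $\epsilon>0$, a number of dummy variables polylogarithmic in the total weight gives a description within a factor of $1+\epsilon$, and (iii) unless $\mathcal P=\mathcal{NP}$, no class of valid inequalities that implies all sequentially lifted cover inequalities can be separated in polynomial time. Neither proviso can be dropped. We also determine asymptotically the worst-case number of dummy variables needed for a single facet, when they may depend on the facet and be set freely.

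**Keywords:** knapsack problems; lifted cover inequalities; polyhedral combinatorics

## 1 Introduction

Few families of cutting planes have been studied for as long as the *lifted cover inequalities* (LCIs) for 0-1 linear programs. They go back to Balas [2], Padberg [16] and Wolsey [19], and they have been used in exact algorithms since the work of Crowder *et al.* [7].

In the classical derivation, one fixes some variables, writes down a cover inequality for the others, and then releases the fixed variables one at a time. This *sequential lifting* always ends in a facet of the knapsack polytope, but there are facets that it never reaches. Letchford and Souli [15] obtained some of these in an unexpected way. They added "dummy variables" to the knapsack constraint, lifted a cover containing them, and then set them to 0. This raises the question of how much of the polytope can be described by such means.

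We show that all of it can, provided that down-lifting is allowed and one dummy variable is set to 1. For a knapsack constraint with $n$ items and total weight $a(N)$, our results are as follows.

- One can construct $O\big(n^2\log^2 a(N)\big)$ dummy variables in polynomial time, so that every non-trivial facet is obtained by lifting the same two-variable cover inequality. Only the lifting order changes from facet to facet.
- To describe the polytope within a factor of $1+\epsilon$, it is enough to add $O\big(\epsilon^{-1}\log^3(a(N)/\epsilon)\big)$ dummy variables.
- The hardness of separating ordinary sequential LCIs cannot be avoided by passing to a larger class of valid inequalities. Nor, in the worst case, can they be implied by an extended formulation of polynomial size.
- Both provisos are needed. With up-lifting alone and integer coefficients, the worst-case integrality gap stays at 2. If all dummy variables are set to 0, sequential LCIs fail to describe a certain polytope with eleven items.
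- If the dummy variables may depend on the facet and be set freely, the number needed in the worst case is $(\frac12+o(1))\,n\log_\varphi n$, where $\varphi$ is the golden ratio.

These are structural results. The dummy weights are large, and one of the lifting steps amounts to solving a knapsack problem, so we do not obtain a practical separation routine.

Section 2 recalls the earlier work that we need. Section 3 proves the main theorem and draws its consequences. Section 4 deals with the two provisos and with the number of dummy variables.

We write $N=\{1,\ldots,n\}$, and $v(S)=\sum_{j\in S}v_j$ for a vector $v$ and a set $S$. The given constraint is $a^Tx\le b$, with integer data satisfying $1\le a_j\le b<a(N)$. Its knapsack polytope is $K=\mathrm{conv}\{x\in\{0,1\}^n: a^Tx\le b\}$. A facet is *trivial* if it is defined by $x_j\ge0$. Every other facet has the form $\pi^Tx\le\pi_0$, with $\pi\in\mathbb Z^n_+$ and $\pi_0>0$. A *root* of a valid inequality is a feasible 0-1 point that satisfies it with equality.

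## 2 Literature Review

### 2.1 Sequential lifting

A set of items is a *cover* if its weight exceeds the capacity, and it is *minimal* if no proper subset is a cover. Let $C$ and $D$ be disjoint sets, with $|C|\ge2$, such that $C$ is a minimal cover for the capacity $b-a(D)$. Fix the variables in $D$ at 1 and those outside $C\cup D$ at 0. The variables in $C$ are regarded as already *released*, and the starting inequality is $x(C)\le|C|-1$.

The fixed variables are now released in some order. At a given step, let $\sigma$ be the current right-hand side and $\beta$ the capacity available to the released items. Let $\Phi(z)$ be the largest value of the current left-hand side over sets of released items of weight at most $z$.

- If $x_j$ was fixed at 0, we require $a_j\le\beta$, and give $x_j$ the coefficient $\sigma-\Phi(\beta-a_j)$. This is *up-lifting*.
- If $x_j$ was fixed at 1, we give it the coefficient $\Phi(\beta+a_j)-\sigma$, and add the same amount to the right-hand side. This is *down-lifting*.

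The final inequality has non-negative integer coefficients and defines a facet [16, 19]. We call it a *sequential LCI*. As in [6], the set $C\cup D$ need not be a minimal cover. See [11] for computational results.

A valid inequality $x(C)+\sum_{j\notin C}\alpha_jx_j\le|C|-1$, with $\alpha\ge0$ and $C$ a minimal cover for $b$, is a *simple* LCI. Sequential lifting with $D=\emptyset$ gives simple LCIs, and it can be done in $O(n|C|)$ time [20].

### 2.2 Facets that sequential lifting misses

Further facets can be found by lifting several variables *simultaneously* [3]. Balas and Zemel [4] showed that simultaneous lifting, combined with complementing, yields all non-trivial facets. This is the closest earlier completeness result. There, however, the coefficients are found together, as a vertex of an auxiliary polyhedron, rather than one at a time.

Fast procedures for simultaneous lifting appear in [13, 15, 18]. In Theorem 1 of [15], the heavier items of a cover are replaced with dummy items. The new cover is up-lifted with integer coefficients, and the dummy variables are set to 0. The device of lifting in a larger knapsack polytope and returning to a face is taken from that proof. In spirit, our main theorem also resembles the result of Billera and Sarangarajan [5] that every 0-1 polytope is a face of an asymmetric travelling salesman polytope.

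### 2.3 Complexity and large coefficients

Separation is $\mathcal{NP}$-hard for cover inequalities [14], for LCIs [12] and for several related classes [8]. The reductions in [8] add heavy items that take the value 1, as we will. Chen and Dai [6] showed that even computing a sequential LCI is $\mathcal{NP}$-hard. They used items with exponentially growing coefficients to measure the weights of other items, and we borrow that idea too.

We will use three published facts.

**Fact 1** (Gu [10]; see Lemmas 1 and 2 of [6]). *Let $g_1=g_2=g_3=1$ and $g_i=g_{i-1}+g_{i-2}$ for $i\ge4$. Let $v\ge3$ be odd and $Q=g_1+\cdots+g_v$. The constraint $\sum_{i\le v}g_iz_i\le Q-g_v$ is a sequential LCI for its own knapsack polytope. Every integer from 0 to $Q$ is the sum of a subset of $g_1,\ldots,g_v$.*

**Fact 2** (Alon and Vũ [1]; see Section 5.2 of [21]). *There are hyperplanes in $\mathbb R^n$, spanned by 0-1 points, whose primitive integer normal has an entry of absolute value $n^{(1/2-o(1))n}$.*

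Conversely, by Cramer's rule and Hadamard's inequality, the primitive normal of a non-trivial facet of $K$ has entries at most $n^{n/2}$.

**Fact 3** (Pokutta and Van Vyve [17]). *There are knapsack polytopes with $n$ items, and weights of polynomial encoding length, whose extension complexity is $2^{\Omega(\sqrt n)}$.*

## 3 The Main Theorem and Its Consequences

### 3.1 Statement

**Definition 1** *An* augmentation *of $a^Tx\le b$ is a knapsack constraint in $x$ and some binary* dummy variables, *together with a setting of each dummy variable to 0 or 1. Substituting these values must leave a positive multiple of $a^Tx\le b$. The* restriction *of an inequality is the result of the same substitution.*

The restriction of an inequality that is valid for the augmented constraint is valid for $K$. Throughout this section, $r=\lceil\log_2(a(N)+1)\rceil$, so that $n\le a(N)<2^r$.

**Theorem 1** *Let $k\le n$ and $\ell$ be positive integers. In time polynomial in $n$, $r$ and $\ell$, one can construct an augmentation with $O\big(kr(r+\ell)\big)$ dummy variables, and sets $C$ and $D$ with $C$ consisting of two dummy items, such that the following hold.*

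*(a) Exactly one dummy variable $y^*$ is set to 1. In a feasible 0-1 point, $y^*=1$ forces all other dummy variables to 0.*

*(b) Let $\pi$ be any vector whose ratios $\pi_j/a_j$ are integers in $[0,2^\ell]$ and take at most $k$ distinct values. Then one can find in polynomial time a lifting order such that the sequential LCI obtained from $C$ and $D$ has the restriction*
$$\pi^Tx\le\max\{\pi^Tx':x'\in K\}.$$

The proof occupies the next three subsections.

### 3.2 Probes and ties

We begin with a standard way of recognising a sequential LCI.

**Lemma 1** *Let $C$ and $D$ be as in Subsection 2.1. Let $\alpha^Tx\le|C|-1+\alpha(D)$ be valid, with $\alpha_j=1$ for $j\in C$, and let the variables outside $C$ be ordered. Suppose that, for each of them, there is a root in which that variable differs from its fixed value and all later variables take their fixed values. Then lifting in this order yields the given inequality.*

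**Proof.** Complement the variables in $D$. Each lifting step then chooses the largest coefficient that keeps the inequality valid when all later variables are 0. Suppose that the earlier steps have produced the given coefficients. Validity shows that the next given coefficient is admissible. The root shows that the step is allowed, and that no larger coefficient is admissible. □

Now let $I$ be an ordered set of items, with positive integer weights $w_i$ and non-negative integer *profits* $p_i$. Let $W=w(I)$, and let $T\subseteq\{1,\ldots,W\}$ be a set of *demands*. For $t\in T$, define
$$c(t)=\min\{p(S):S\subseteq I,\ w(S)\ge t\},$$
and call a set that attains the minimum *$t$-optimal*. For each $t\in T$, we introduce a variable $y_t$, called a *probe*. Consider the knapsack constraint
$$\sum_{i\in I}w_ix_i+\sum_{t\in T}(W+t)\,y_t\le 2W. \tag{1}$$
At most one probe can equal 1. If $y_t=1$, then the items of $I$ that are left out must weigh at least $t$. Hence the inequality
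$$\sum_{i\in I}p_ix_i+\sum_{t\in T}c(t)\,y_t\le p(I) \tag{2}$$
is valid. Every $t$-optimal set $S$ gives a root of (2), in which $y_t=1$ and exactly the items of $S$ are left out of $I$.

**Definition 2** *A* tie *for an item $i\in I$ consists of a demand $t\in T$ and two $t$-optimal sets $A$ and $B$. Here, $A$ contains only items that precede $i$, whereas $B$ contains $i$ and no later item.*

**Lemma 2** *Let $e$ be the first item of $I$. Suppose that $p_e=1$, that $w_e\in T$, that $\{e\}$ is $w_e$-optimal, and that every other item has a tie. Then (2) is a sequential LCI for (1), with $D=I\setminus\{e\}$ and with $C$ consisting of $e$ and the probe for $w_e$.*

**Proof.** Fixing $D$ at 1 leaves the capacity $W+w_e$, for which $C$ is a minimal cover. Both members of $C$ have coefficient 1 in (2), and $p(I)=1+p(D)$.

Go through the items $i\ne e$ in order. If the tie for $i$ is $(t,A,B)$, release $y_t$, unless this has already been done, and then release $x_i$. The sets $A$ and $B$ give the roots that Lemma 1 requires for $y_t$ and $x_i$, respectively. Finally, release each remaining probe $y_t$, using the root given by any $t$-optimal set. □

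**Example 1.** Let $a=(10,7,7,4,4)$ and $b=16$. It is noted in [15] that standard lifting misses the facet
$$3x_1+2x_2+2x_3+x_4+x_5\le4.$$
Take $I=N$, in the order $4,5,2,3,1$, with these coefficients as profits. Let $T=\{4,7,10,16\}$. Item 5 ties with $A=\{4\}$ at demand 4. Items 2 and 3 each tie with $A=\{4,5\}$ at demand 7. Item 1 ties with $A=\{2,4\}$ at demand 10. In each case, $B$ is a singleton. Constraint (1) reads
$$a^Tx+36y_4+39y_7+42y_{10}+48y_{16}\le64.$$
Lifting $x_4+y_4\le1$ in the order $x_5,y_7,x_2,x_3,y_{10},x_1,y_{16}$ gives
$$3x_1+2x_2+2x_3+x_4+x_5+y_4+2y_7+3y_{10}+5y_{16}\le9.$$
Setting $y_{16}=1$ recovers the facet. □

In general, the original items have no ties, and none of them need have profit 1. Moreover, the weights and demands in Theorem 1 must be chosen before $\pi$ is known. We therefore add two more kinds of dummy item. The *counter* items generate arbitrary numbers, under the control of the lifting order. The *ruler* items turn those numbers into rates of exchange between weight and profit, at which the original items are then priced.

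### 3.3 The construction

Define
$$m=2rk,\qquad G=(k+1)2^r,\qquad E=(m+1)G,\qquad q=\ell+5r.$$
Also let $\kappa_i=1+2i(2q+1)$ for $i=1,\ldots,m$, and let $u=\kappa_m+1$. The set $I$ consists of the following items.

- Counter items $e_1,\ldots,e_u$, where $e_i$ has weight $(2^{u+1}+2^i)E$. We write $L_i=\{e_1,\ldots,e_i\}$.
- Ruler items $f_1,\ldots,f_m$, in $k$ consecutive *blocks* of $2r$. In each block, the first $r$ items have *length* 0, and the others have lengths $1,2,4,\ldots,2^{r-1}$. A ruler item $f$ of length $d_f$ has weight $G+d_f$. We write $R_i=\{f_1,\ldots,f_i\}$, with $R_0=\emptyset$.
- The original items, with their original weights.

The following properties are immediate from the choice of weights.

**(W1)** We have $d(R_m)+a(N)<G$. Thus, a subset of $R_m\cup N$ of weight at least $iG$ contains at least $i$ ruler items.

**(W2)** If $X\subseteq L_u$ and $w(S)\ge w(X)$, then $w(S\cap L_u)\ge w(X)$ and $|S\cap L_u|\ge|X|$.

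For (W2), note that the counter weights are multiples of $E$, that all other items together weigh less than $E$, and that $2+4+\cdots+2^u<2^{u+1}$.

The set $T$ consists of the following demands:

1. $w(L_1)$ and $w(\{e_3\})$;
2. $w(L_{i-1}\setminus\{e_j\})$, for $4\le i\le u$ and $\max\{1,i-6\}\le j\le i-2$;
3. $w(L_{\kappa_i})+iG$, for $i=1,\ldots,m$;
4. $w(L_u\cup R_{2r(s-1)})+rG+a(N)$, for $s=1,\ldots,k$;
5. $t^*=W-b$.

The augmented constraint is (1), and $y^*$ is the probe for $t^*$. There are $O(u)=O\big(kr(r+\ell)\big)$ dummy variables, and each weight has $O(u)$ bits. Setting $y^*=1$ leaves the capacity $b$, and every other dummy item weighs at least $G>b$. This proves part (a) of Theorem 1.

We now choose the profits, given $\pi$ as in part (b). Partition $N$ into sets $N_1,\ldots,N_k$, some possibly empty, so that $\pi_j=\lambda_sa_j$ for $j\in N_s$, where $0\le\lambda_1\le\cdots\le\lambda_k\le2^\ell$ are integers. Each $j\in N$ receives the profit $\pi_j$. With $h=2^\ell G$, a ruler item $f$ in block $s$ receives the profit
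$$p_f=sh+\lambda_sd_f.$$
By (W1), the terms $\lambda_sd_f$ and the $\pi_j$ together sum to less than $h$. In particular, the profits of $f_1,\ldots,f_m$ are non-decreasing. Let $J_i=p(R_i)$. Since $2r\le2^r$ and $k+1\le2^r$, we have $J_i\le m(k+1)h\le2^q$.

The counter item $e_i$ receives the profit $\omega_i$ given by the next lemma.

**Lemma 3** *One can compute in polynomial time a non-decreasing integer sequence $\omega_1,\ldots,\omega_u$, beginning $1,1,2$, such that:*

*(i) for each $i\ge4$, we have $\omega_i=\omega_{i-1}+\omega_{i-2}-\omega_j$ for some $j$ with $\max\{1,i-6\}\le j\le i-2$;*

*(ii) $\omega_{\kappa_i+1}-\omega_{\kappa_i}=J_i$ for $i=1,\ldots,m$.*

**Proof.** Let $\delta_v=\omega_{v+1}-\omega_v$, so that $\delta_1=0$ and $\delta_2=1$. Condition (i) says that, for $v\ge3$, the number $\delta_v$ is the sum of an initial segment of the list $\delta_{v-2},\delta_{v-3},\ldots,\delta_1$, with between zero and four terms. For even $v$, we always take one term, so that $\delta_v=1$.

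Split the odd indices $3,5,\ldots,\kappa_m$ into $m$ consecutive runs of $2q+1$. The $i$th run ends at $\kappa_i$. At the first index of a run, take no terms, which gives the value 0. Treat the remaining $2q$ indices in pairs. If the current value is $\xi$, take one term at the first index of the pair, which repeats $\xi$. At the second index, the list begins $\xi,1,\xi,1$. We can therefore obtain any one of $\xi$, $2\xi+1$ and $2\xi+2$.

The map $J\mapsto\lfloor(J-1)/2\rfloor$ takes any integer in $[1,2^q]$ to 0 in at most $q$ steps. Reversing these steps, we can make the $i$th run end with the value $J_i$. □

### 3.4 Finding the ties

Order $I$ as $e_1,\ldots,e_u,f_1,\ldots,f_m,N_1,\ldots,N_k$, with any order inside each $N_s$. We check the hypotheses of Lemma 2. In each case below, $S$ denotes an arbitrary subset of $I$ with $w(S)\ge t$.

**The first three items.** Let $t=w(L_1)$. By (W2), $S$ contains a counter item, so $p(S)\ge1$. Thus $\{e_1\}$ and $\{e_2\}$ are both $t$-optimal. This gives the starting condition and a tie for $e_2$.

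Now let $t=w(\{e_3\})$. Then $S$ contains either two counter items or one of index at least 3, so $p(S)\ge2$. Thus $A=L_2$ and $B=\{e_3\}$ give a tie for $e_3$.

**The other counter items.** Let $i\ge4$, and take $j$ from Lemma 3(i). Let
$$A=L_{i-1}\setminus\{e_j\},\qquad B=L_{i-3}\cup\{e_i\},\qquad t=w(A).$$
Both sets have $i-2$ items, $w(B)>w(A)$, and $p(A)=p(B)$. By (W2), the set $S'=S\cap L_u$ has at least $i-2$ items and weight at least $w(A)$.

If $S'$ contains an item of index at least $i$, then $p(S')\ge\omega_i+p(L_{i-3})=p(B)$. Otherwise, $S'$ is either $L_{i-1}$ or $L_{i-1}\setminus\{e_{j'}\}$ for some $j'\le j$, and so $p(S')\ge p(A)$. We therefore have a tie for $e_i$.

**The ruler items.** For $f_i$, write $\kappa=\kappa_i$ and let
$$A=L_{\kappa-1}\cup\{e_{\kappa+1}\},\qquad B=L_\kappa\cup R_i,\qquad t=w(L_\kappa)+iG.$$
We have $w(B)\ge t$ and $w(A)=w(L_\kappa)+2^\kappa E\ge t$. By Lemma 3(ii), both sets have profit $p(L_\kappa)+J_i$.

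By (W2), $S$ contains at least $\kappa$ counter items. If one of them has index above $\kappa$, then $p(S)\ge p(A)$. Otherwise, $S\cap L_u=L_\kappa$. Then $S$ contains at least $i$ ruler items by (W1), and so $p(S)\ge p(B)$. We therefore have a tie for $f_i$.

**The original items.** Fix $s$, and let
$$Z=L_u\cup R_{2r(s-1)},\qquad N'=N_1\cup\cdots\cup N_{s-1},\qquad t=w(Z)+rG+a(N).$$
Take any $X\subseteq N_s$. The integer $a(N)-a(N')-a(X)$ lies in $[0,2^r)$. It is therefore the total length of some set $Y$ of exactly $r$ items from block $s$, where items of length 0 serve as padding. The set $S_X=Z\cup Y\cup N'\cup X$ has weight exactly $t$, and its profit is
$$p(Z)+rsh+\lambda_sa(N)+\sum_{j\in N'}(\pi_j-\lambda_sa_j). \tag{3}$$
We claim that $S_X$ is $t$-optimal.

By (W2) and (W1), $S$ contains $L_u$ and at least $(2s-1)r$ ruler items. Among such sets, the sum of the block numbers of the ruler items is smallest precisely when those items are $R_{2r(s-1)}$ together with $r$ items of block $s$. If $S$ is not of this form, its sum of block numbers exceeds that of $S_X$ by at least 1. This costs at least $h$, which is more than can be saved on the other terms. Hence $p(S)>p(S_X)$.

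We may therefore assume that $S=Z\cup Y'\cup X'$, where $Y'$ consists of $r$ items of block $s$ and $X'\subseteq N$. Since $w(S)\ge t$, we have $d(Y')\ge a(N)-a(X')$. Thus
$$p(S)\ge p(Z)+rsh+\lambda_sa(N)+\sum_{j\in X'}(\pi_j-\lambda_sa_j).$$
The terms $\pi_j-\lambda_sa_j$ are non-positive on $N'$ and non-negative elsewhere. So $p(S)$ is at least (3), which proves the claim. For $j\in N_s$, the sets $A=S_\emptyset$ and $B=S_{\{j\}}$ now give a tie.

**Proof of Theorem 1(b).** By Lemma 2, inequality (2) is a sequential LCI. The sets $C$ and $D$ do not depend on $\pi$. The demands used in the ties are known explicitly, so the lifting order can be computed in polynomial time. The restriction of (2) is $\pi^Tx\le p(I)-c(W-b)$, and
$$p(I)-c(W-b)=\max\{p(S):S\subseteq I,\ w(S)\le b\}.$$
Only original items have weight at most $b$. The right-hand side is therefore the maximum of $\pi^Tx$ over $K$. □

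### 3.5 Consequences

Our first corollary is the completeness result.

**Corollary 1** *One can construct in polynomial time an augmentation with $O\big(n^2\log^2a(N)\big)$ dummy variables, only one of which is set to 1, with the following property. Every non-trivial facet of $K$ is defined by the restriction of a sequential LCI, and all of these LCIs come from the same sets $C$ and $D$.*

**Proof.** Apply Theorem 1 with $k=n$ and $\ell=2nr$. Given a non-trivial facet, multiply its primitive normal by $\prod_ja_j$. The ratios $\pi_j/a_j$ become integers, of size at most $n^{n/2}2^{nr}\le2^\ell$. □

Far fewer dummy variables are needed if a small error is tolerated.

**Corollary 2** *For $0<\epsilon\le1$, there is an augmentation with $O\big(\epsilon^{-1}\log^3(a(N)/\epsilon)\big)$ dummy variables, only one of which is set to 1, with the following property. Every $x\in[0,1]^n$ that satisfies the restrictions of its sequential LCIs lies in $(1+\epsilon)K$.*

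**Proof.** Let $\eta=\epsilon/2$ and $\Lambda=\lceil a(N)/\eta\rceil$. Let $\Omega$ be the set of integers in $[0,\Lambda]$ in which all binary digits after the leading $1+\lceil\log_2(1/\eta)\rceil$ are zero. Then $|\Omega|=O(\eta^{-1}\log\Lambda)$. Apply Theorem 1 with $k=\min\{n,|\Omega|\}$ and $\ell=\lceil\log_2\Lambda\rceil$.

Let $\gamma^Tx\le1$ be valid for $K$, with $\gamma\ge0$. Each $\gamma_j$ is at most 1. Round $\Lambda\gamma_j/a_j$ down to a member $\mu_j$ of $\Omega$, and set $\pi_j=\mu_ja_j$. Then
$$\pi_j\le\Lambda\gamma_j\le(1+\eta)\pi_j+a_j.$$
By the first inequality and Theorem 1, the given point satisfies $\pi^Tx\le\Lambda$. By the second, $\Lambda\gamma^Tx\le(1+\eta)\Lambda+a(N)\le(1+\epsilon)\Lambda$. Since $K$ is described by such inequalities and non-negativity, we have $x\in(1+\epsilon)K$. □

The statement of the last corollary involves no dummy variables. It strengthens the hardness result of [12] from the LCIs themselves to every class that implies them.

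**Corollary 3** *(i) Suppose that a class of valid inequalities for knapsack polytopes, together with the bounds $0\le x_j\le1$, implies all sequential LCIs. Then it has no polynomial-time separation algorithm, unless $\mathcal P=\mathcal{NP}$.*

*(ii) For infinitely many $n$, there is a knapsack polytope $K$ with $n$ items such that every polytope $P$ with $K\subseteq P\subseteq[0,1]^n$ that satisfies all sequential LCIs has extension complexity $2^{n^{\Omega(1)}}$.*

**Proof.** (i) Given $K$ and $x\in[0,1]^n$, form the augmentation of Corollary 1, extend $x$ with the setting of the dummy variables, and run the separation algorithm. If it finds a violated inequality, the restriction separates $x$ from $K$. If not, then $x\in K$ by Corollary 1. We could therefore solve the knapsack problem in polynomial time with the ellipsoid method [9].

(ii) Apply Corollary 1 to the polytopes in Fact 3. The number of variables grows only polynomially. For any $P$ associated with the augmented constraint, the setting of the dummy variables defines a face of $P$ that is a copy of the original polytope. The extension complexity of $P$ is at least that of this face. □

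## 4 What Is Needed for Completeness

Our construction goes beyond the one in [15] in two respects: it uses down-lifting, and it sets a dummy variable to 1. We now show that both are unavoidable, and then count the dummy variables needed for one facet. In the first two subsections, augmentations are scaled so that the original items keep their weights.

### 4.1 Down-lifting

It is well known that the linear programming bound for a knapsack problem is at most twice the optimum. Up-lifting with integer coefficients does not improve this guarantee. The next result covers both sequential up-lifting and the inequalities of Theorem 1 in [15].

**Proposition 1** *For every $\gamma<2$, there is a knapsack problem and a point of its linear programming relaxation with the following properties. The value of the point exceeds $\gamma$ times the optimum. Moreover, for every augmentation, the point satisfies the restriction of every simple LCI with integer coefficients.*

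**Proof.** Let $\epsilon>0$ be small, with $1/\epsilon$ an integer. Take $n$ *small* items of weights $a_i=\lfloor n/i\rfloor$, the capacity $b=2n^2/\epsilon$, and one more item of weight $a_0=b-n/\epsilon$. The small items have total weight $\sigma\le n^2$, and $\sigma/n\to\infty$. For large $n$, the maximum of $x_0+\sum_{i\ge1}a_ix_i/\sigma$ over the knapsack polytope is at most $1+n/(\epsilon\sigma)\le1+\epsilon$.

The point with all coordinates equal to $1/(1+2\epsilon)$ satisfies the knapsack constraint and has value $2/(1+2\epsilon)$. Let $\alpha^Tx\le\rho$ be the restriction of a simple LCI with integer coefficients and minimal cover $C$. It suffices to show that $\sum_{i=0}^n\alpha_i\le(1+2\epsilon)\rho$.

Suppose that a small item $j$ has $\alpha_j\ge2$. Then $j\notin C$, and $\alpha_j\le|C|-1$. Put $h=\alpha_j-1$. The $h$ heaviest items of $C$ weigh less than $a_j$ in total. Otherwise, we could delete the lightest item of $C$, replace the $h$ heaviest with $j$, and obtain a feasible set that violates the LCI. Since $a_j\le n$, any set of at most $2nh/\epsilon$ items of $C$ weighs at most $b$.

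The items of $C$ that are not dummies set to 1 weigh more than $b$ in total. We can therefore choose $2nh/\epsilon$ of them and pack them with the dummies that are set to 1. This shows that $\rho\ge2nh/\epsilon\ge n\alpha_j/\epsilon$. Hence the small items with $\alpha_j\ge2$ have total coefficient at most $\epsilon\rho$.

Now suppose that $\tau$ small items have coefficient 1. They fit together, so $\tau\le\rho$. Delete the $\lfloor\epsilon\tau\rfloor$ heaviest, which have total coefficient at most $\epsilon\rho$. Each remaining item weighs at most $n/(\lfloor\epsilon\tau\rfloor+1)$, so together they weigh at most $n/\epsilon$. They therefore fit with item 0, and this set has total coefficient at most $\rho$. Adding the three bounds completes the proof. □

### 4.2 A dummy variable set to 1

**Example 2.** Let $a=(7,7,7,8,8,8,8,10,10,10,18)$ and $b=24$, and consider
$$3(x_1+x_2+x_3)+4(x_4+\cdots+x_7)+6(x_8+x_9+x_{10})+12x_{11}\le12. \tag{4}$$
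Item 11 fits only on its own, and no four items fit. Each of the other coefficients equals $a_j-4$ and is at most 6, so (4) is valid. Its roots include the sets with weights $(18)$, $(10,10)$, $(8,8,8)$ and $(7,7,10)$. These determine the coefficients up to scaling, so (4) defines a facet. □

**Proposition 2** *In Example 2, some point of the linear programming relaxation violates (4), yet satisfies the restriction of every sequential LCI of every augmentation in which all dummy variables are set to 0.*

**Proof.** Such an augmentation has capacity 24. Take one of its sequential LCIs, with coefficients $\alpha$ and right-hand side $\rho$. Let $\eta=1/2800$. We first show that $\alpha_{11}\ge(1-\eta)\rho$ implies $\rho\le10$.

Call an item *light* if it weighs at most 6, and *heavy* otherwise. A set of weight at most 6 fits with item 11, so its total coefficient is at most $\eta\rho$. Split the light items of a feasible set into as few such sets as possible. Any two parts together weigh more than 6, so there are at most seven parts. Hence the light items of a feasible set have total coefficient at most $\theta=7\eta\rho$. A feasible set also has at most three heavy items.

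We now follow the right-hand side $\sigma$ during lifting. Every released item fits by itself in the available capacity, so its coefficient is at most $\sigma$. Down-lifting a heavy item therefore replaces $\sigma$ with at most $3\sigma+\theta$.

Let $F$ be the feasible set consisting of $D$ and all but one item of $C$, and let $h$ be the number of heavy items in $F\cap C$. At most $3-h$ heavy items are down-lifted. The initial value of $\sigma$, plus all increases due to light items, is at most $h+\theta$. Consequently,
$$\rho\le3^{3-h}(h+\theta)+(9+3+1)\theta\le9+40\theta=9+\rho/10,$$
and so $\rho\le10$.

Next, scale all restrictions to have right-hand side 1, and let $\gamma^*$ be the scaled coefficient vector of (4). Only finitely many of these restrictions have last coefficient at least $1-\eta$. None of them equals $\gamma^*$, since that would require 12 to divide $\rho$. All of the restrictions therefore avoid some neighbourhood of $\gamma^*$.

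Let $\bar x$ be the average of the roots of (4). The vectors $\gamma\ge0$ for which $\gamma^Tx\le1$ is valid form a compact set. On this set, $\gamma^T\bar x\le1$, with equality only at $\gamma^*$. Hence $\gamma^T\bar x$ is bounded away from 1 over all the restrictions, the knapsack constraint and the upper bounds. For small $\delta>0$, the point $(1+\delta)\bar x$ has the stated properties. □

### 4.3 The number of dummy variables

Let $d(n)$ be the least number with the following property. Every non-trivial facet of a knapsack polytope with at most $n$ items is defined by the restriction of a sequential LCI, in some augmentation with at most $d(n)$ dummy variables. Here, the augmentation may depend on the facet, and any number of dummy variables may be set to 1.

**Theorem 2** *We have $d(n)=\big(\frac12+o(1)\big)\,n\log_\varphi n$, where $\varphi=(1+\sqrt5)/2$.*

**Proof.** We begin with the lower bound. In a sequential lifting, let $F$ consist of $D$ and all but one item of $C$. Let $\sigma$ and $\tau$ be the total coefficients of the released items inside and outside $F$, respectively. Then $\sigma$ is the current right-hand side, and initially $(\sigma,\tau)=(|C|-1,1)$. An up-lifting step adds at most $\sigma$ to $\tau$, and a down-lifting step adds at most $\tau$ to $\sigma$. By induction, once $v$ variables have been released, the larger of the two numbers is at most $\varphi^v$ and the smaller is at most $\varphi^{v-1}$. Thus, with $d$ dummy variables, no coefficient exceeds $\varphi^{n+d}$.

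Take a hyperplane $\pi^Tx=\pi_0$ from Fact 2, with $\pi$ primitive. Complement variables so that $\pi\ge0$, and delete those with $\pi_j=0$. The hyperplane is still spanned by 0-1 points, and each remaining variable takes both values on them. So $\pi^Tx\le\pi_0$ meets our standing assumptions and defines a facet of its own knapsack polytope. A restriction that defines this facet must be an integer multiple of it. Hence $\varphi^{n+d(n)}\ge n^{(1/2-o(1))n}$.

For the upper bound, let $\pi$ be the primitive normal of a non-trivial facet of $K$. For each integer $s\ge0$, let $V(s)=\max\{\pi(S):a(S)\le s\}$, and call a set that attains the maximum *$s$-best*.

We first order the items. Suppose that a set $X\ne N$ has been ordered. Let $s$ be the least integer for which some $s$-best set is not contained in $X$. This exists because $N$ is $a(N)$-best. Choose an item $j\notin X$ from that set, and place it next. Let $A_j$ be an $(s-1)$-best set and $B_j$ an $(s-a_j)$-best set. By the minimality of $s$, both lie in $X$. It follows that $B_j\cup\{j\}$ is $s$-best. Write $s_j=s$ and $\Delta_j=V(s)-V(s-1)$.

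In Fact 1, take the least odd $v\ge3$ with $g_v\ge\pi(N)$, and put $M=Q+1$. Form a knapsack constraint and an inequality with the following data.

| Variable | Weight | Coefficient |
|---|---|---|
| $z_i$ ($1\le i\le v$) | $g_i$ | $g_i$ |
| $x_j$ ($j\in N$) | $Ma_j$ | $\pi_j$ |
| $y_j$ ($j\in N$) | $g_v+Ms_j-\Delta_j$ | $g_v+V(s_j-1)$ |
| $y_0$ | $g_v+Mb$ | $g_v+V(b)$ |

The capacity is $Q-g_v$ plus the total weight of the $y$ variables. The right-hand side is $Q-g_v$ plus their total coefficient. To check validity, we bound the contribution of $x$ and $z$ in four cases.

1. If all $y$ variables equal 1, then $x=0$, and the contribution is at most $Q-g_v$.
2. If only $y_j$ is 0, where $j\in N$, the remaining capacity is $Q+Ms_j-\Delta_j$. Either $a^Tx\le s_j-1$, or $a^Tx=s_j$ and the $z$ items weigh at most $Q-\Delta_j$. In both cases, the contribution is at most $Q+V(s_j-1)$.
3. If only $y_0$ is 0, then $a^Tx\le b$, and the contribution is at most $Q+V(b)$.
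4. If two or more $y$ variables are 0, the contribution is at most $Q+\pi(N)\le(Q-g_v)+2g_v$.

Each of these bounds gives the required inequality.

Now fix the $y$ variables at 1 and the $x$ variables at 0, and lift the $z$ variables as in Fact 1. The optimal solutions of those lifting problems give the roots that Lemma 1 needs for them. Then go through $N$ in the chosen order, releasing $y_j$ and then $x_j$, and finish with $y_0$. The remaining roots are as follows, with all unmentioned $y$ variables equal to 1.

- For $y_j$, set $y_j=0$ and pack $A_j$ with all the $z$ items.
- For $x_j$, set $y_j=0$ and pack $B_j\cup\{j\}$ with $z$ items of total weight $Q-\Delta_j$.
- For $y_0$, set $y_0=0$ and pack a $b$-best set with all the $z$ items.

By Lemma 1, the inequality is a sequential LCI. Setting $y_0=0$ and all other dummy variables to 1 leaves the constraint $Ma^Tx\le Mb$ and the inequality $\pi^Tx\le V(b)$. We have used $v+n+1=\log_\varphi\pi(N)+n+O(1)$ dummy variables. Since $\pi(N)\le n^{n/2+1}$, the upper bound follows. □

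## References

[1] N. Alon & V.H. Vũ (1997) Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Th. A*, 79, 133–160.

[2] E. Balas (1975) Facets of the knapsack polytope. *Math. Program.*, 8, 146–164.

[3] E. Balas & E. Zemel (1978) Facets of the knapsack polytope from minimal covers. *SIAM J. Appl. Math.*, 34, 119–148.

[4] E. Balas & E. Zemel (1984) Lifting and complementing yields all the facets of positive zero-one programming polytopes. In R.W. Cottle *et al.* (eds.) *Mathematical Programming*, pp. 13–24. Amsterdam: Elsevier.

[5] L.J. Billera & A. Sarangarajan (1996) All 0-1 polytopes are traveling salesman polytopes. *Combinatorica*, 16, 175–188.

[6] W.-K. Chen & Y.-H. Dai (2018) On the complexity of sequentially lifting cover inequalities for the knapsack polytope. arXiv:1811.10010.

[7] H. Crowder, E.L. Johnson & M. Padberg (1983) Solving large-scale zero-one linear programming problems. *Oper. Res.*, 31, 803–834.

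[8] A. Del Pia, J. Linderoth & H. Zhu (2021) On the complexity of separating cutting planes for the knapsack polytope. arXiv:2111.06556.

[9] M. Grötschel, L. Lovász & A. Schrijver (1988) *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer.

[10] Z. Gu (1995) *Lifted Cover Inequalities for 0-1 and Mixed 0-1 Integer Programs*. PhD thesis, Georgia Institute of Technology.

[11] Z. Gu, G.L. Nemhauser & M.W.P. Savelsbergh (1998) Lifted cover inequalities for 0-1 integer programs: computation. *INFORMS J. Comput.*, 10, 427–437.

[12] Z. Gu, G.L. Nemhauser & M.W.P. Savelsbergh (1999) Lifted cover inequalities for 0-1 integer programs: complexity. *INFORMS J. Comput.*, 11, 117–123.

[13] Z. Gu, G.L. Nemhauser & M.W.P. Savelsbergh (2000) Sequence independent lifting in mixed integer programming. *J. Comb. Optim.*, 4, 109–129.

[14] D. Klabjan, G.L. Nemhauser & C. Tovey (1998) The complexity of cover inequality separation. *Oper. Res. Lett.*, 23, 35–40.

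[15] A.N. Letchford & G. Souli (2019) On lifted cover inequalities: a new lifting procedure with unusual properties. *Oper. Res. Lett.*, 47, 83–87.

[16] M.W. Padberg (1975) A note on zero-one programming. *Oper. Res.*, 23, 833–837.

[17] S. Pokutta & M. Van Vyve (2013) A note on the extension complexity of the knapsack polytope. *Oper. Res. Lett.*, 41, 347–350.

[18] S. Prasad, E. Vitercik, M.-F. Balcan & T. Sandholm (2025) New sequence-independent lifting techniques for cover inequalities and when they induce facets. In *Proc. IJCAI 2025*.

[19] L.A. Wolsey (1975) Faces for a linear inequality in 0-1 variables. *Math. Program.*, 8, 165–178.

[20] E. Zemel (1989) Easily computable facets of the knapsack polytope. *Math. Oper. Res.*, 14, 760–764.

[21] G.M. Ziegler (2000) Lectures on 0/1-polytopes. In G. Kalai & G.M. Ziegler (eds.) *Polytopes: Combinatorics and Computation*, pp. 1–41. Basel: Birkhäuser.
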